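# The number of components of the set of proper solutions to a linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask into how many pieces the refinements of Mohan and Talman can break the solution set of a linear complementarity problem of order $n$. Properness and weak properness depend on a ranking of the $n$ slacks, so factorial growth might be expected. We show that it does not occur, whatever the matrix and the right-hand side. The weakly proper solutions form a union of $2^{O(n)}$ polyhedra. The proper solutions form at most $(\log n)^{O(n)}$ connected components, and $2^n$ components are possible. The same upper bound holds for the proper equilibria of a bimatrix game with $n$ pure strategies in all. It fails for three players: for each $k$ we construct a polymatrix game with $9k+4$ pure strategies whose Nash equilibria form a simplex and which has exactly $k!+1$ proper equilibria.

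**Key words.** Linear complementarity problem, properness, weak properness, connected components, bimatrix games, polymatrix games.

## 1 Introduction

A proper equilibrium in the sense of Myerson [11] is a limit of completely mixed strategy profiles in which a more costly mistake is much less likely than a less costly one. Mohan and Talman [10] carried this idea over to the linear complementarity problem, with the slacks in the role of costs. They defined perfect, weakly proper and proper solutions and gave conditions for their existence.

The solution set of a problem of order $n$ is a union of at most $2^n$ polyhedra. A refinement discards solutions, but in doing so it may cut one polyhedron into many pieces. Can properness leave $n^{cn}$ isolated solutions, for some constant $c>0$?

The number of Nash equilibria of a bimatrix game has been studied in detail; see von Stengel [14] and Ickstadt, Theobald and von Stengel [5]. For refinements, the closest results known to us are structural. The perfect equilibria of a bimatrix game form a finite union of polytopes (Borm, Jansen, Potters and Tijs [3]), and so do the proper equilibria (Jansen [6]). Sorting proper solutions by the ranking of their slacks gives $n^{O(n)}$ pieces. We know of no better bound in the literature, and of no earlier example of factorial growth in a polymatrix game.

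We answer the question in the negative. After the preliminaries of Section 2, we prove in Section 3 that exponentially many polyhedra suffice for the perfect and for the weakly proper solutions. Section 4 contains the main result: for every problem of order $n\ge2$, the proper solutions form at most $(10\log_2n+20)^{3n}$ components. Whether this can be lowered to $2^{O(n)}$ is left open.

In Section 5 we transfer the bound to bimatrix games and show that three-player polymatrix games do have factorially many isolated proper equilibria in the worst case. The difference comes from a feature of the definition in [10]: it compares all slacks, including those of different players. Milgrom and Mollner [8] studied such comparisons for games and found that they add restrictions only when there are at least three players.

## 2 Mathematical Preliminaries

Let $M$ be any real $n\times n$ matrix, let $q\in\mathbb R^n$, and write $w(z)=q+Mz$. A *solution* to $LCP(q,M)$ is a vector $z\ge0$ with $w(z)\ge0$ and $z^\top w(z)=0$. For a solution $\bar z$ we put $\bar w=w(\bar z)$, $L=\{i:\bar z_i>0\}$ and $N=\{i:\bar z_i=0\}$. The vector of ones is $\mathbf 1$.

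**Definition 2.1** ([10]) *A vector $z>0$ is $\alpha$-proper if $w=w(z)\ge0$, $w_i>0\Rightarrow z_i\le\alpha$, and $w_i<w_j\Rightarrow z_j\le\alpha z_i$. A solution is proper if it is a limit of $\alpha_h$-proper vectors with $\alpha_h\to0$.*

In Definition 4.1(iv) of [10], $z_i$ and $z_j$ are interchanged. The form above is Myerson's and is the one used in the proofs of [10].

Along a sequence $z^h\to\bar z$, the coordinates in $N$ tend to zero and those in $L$ do not. Hence $\bar z$ is proper if and only if there are $z^h\to\bar z$ and $\beta_h\to0$ with

$$z^h>0,\qquad w(z^h)\ge0,\qquad w_L(z^h)=0,\tag{2.1}$$

$$w_a(z^h)<w_b(z^h)\ \Rightarrow\ z^h_b\le\beta_hz^h_a\qquad(a,b\in N).\tag{2.2}$$

The solution is *weakly proper* if the same holds with the premise of (2.2) replaced by $\bar w_a<\bar w_b$. It is *perfect* if (2.1) alone can be met. These are restatements of Definition 4.3 and Theorem 3.3(iii) of [10].

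By a diagonal argument the proper solutions form a closed set. So do the weakly proper solutions, because the inequalities $\bar z_i>0$ and $\bar w_i<\bar w_j$ persist near $\bar z$.

The *ranking* of $z$ is the list of signs of all the numbers $w_a(z)$ and $w_a(z)-w_b(z)$. Our first lemma is a standard device; see Blume, Brandenburger and Dekel [2].

**LEMMA 2.1** *Let $z^h\to\bar z$ in $\mathbb R^n$. Along a subsequence, $z^h=\bar z+\sum_{j=1}^rc^h_jp^j$, where $r\le n$, $c^h_j>0$, $c^h_j/c^h_{j-1}\to0$ and $c^h_0=1$. Given finitely many affine functions, there is an $\eta>0$ with the following property. If $c_0=1$ and $0<c_j\le\eta c_{j-1}$ for all $j$, then each function has the same sign at $\bar z+\sum c_jp^j$ as at $z^h$ for large $h$.*

Proof: If $z^h=\bar z$ infinitely often, take $r=0$. Otherwise pass to a subsequence on which $(z^h-\bar z)/\|z^h-\bar z\|$ has a limit $p^1$, and put $c^h_1=(p^1)^\top(z^h-\bar z)$. The remainder is $o(c_1^h)$ and orthogonal to $p^1$, and we repeat the step with it. At both kinds of points, the sign of an affine function is that of its first nonzero coefficient as a function of $c_0,\dots,c_r$. ■

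Suppose the sequence satisfies (2.1). For $a\in N$ let $j(a)$ be the first $j$ with $p^j_a\ne0$. Then $p_a^{j(a)}>0$, and $z^h_b/z^h_a\to0$ if and only if $j(a)<j(b)$.

**LEMMA 2.2** *Let $z^h\to\bar z$ satisfy (2.1) and (2.2) and have a constant ranking. Then there is a polynomial curve $z(\epsilon)$ with $z(0)=\bar z$ which, for small $\epsilon>0$, satisfies (2.1) and has that ranking. It can be chosen so that the orders of vanishing $v_a\ge1$ of $z_a(\epsilon)$ at $0$ satisfy*

$$v_a<v_b\iff w_a(z(\epsilon))<w_b(z(\epsilon))\qquad(a,b\in N).\tag{2.3}$$

Proof: Divide $N$ into classes of equal slack. By (2.2), all values of $j(\cdot)$ on a class are smaller than all its values on a class with larger slack. Mark $j=1$, and mark the least value of $j(\cdot)$ on each class. In Lemma 2.1 take $c_j/c_{j-1}=\epsilon$ for marked $j$ and $c_j/c_{j-1}=\eta$ otherwise. Then $v_a$ is the number of marked $j\le j(a)$, and (2.3) follows. ■

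**LEMMA 2.3** *Let $n\ge2$. An affine subspace of dimension $k$ meets at most $n^{4k}$ connected components of the set of proper solutions.*

Proof: Let $\bar z$ be proper, with a sequence $z^h$ as in (2.1) and (2.2). Suppose $z'$ has the same ranking and the same signs of coordinates as $\bar z$. For large $h$, the vector $z^h-\bar z+z'$ is positive and has the same ranking and the same coordinates in $N$ as $z^h$. So $z'$ is proper. These points $z'$ form a convex set, which therefore lies in one component.

It remains to count the sign vectors of $m=(n^2+3n)/2$ affine functions in dimension $k$. Their maximal number satisfies $f(m,k)\le f(m-1,k)+2f(m-1,k-1)$. Hence $f(m,k)\le(2m+1)^k\le n^{4k}$. ■

With $k=n$ this is the bound $n^{O(n)}$ mentioned in the introduction.

Let $J$ be a finite totally ordered set and $Y$ a subspace of $\mathbb R^J$. A *pivot* of $Y$ is an index that comes last in the support of some vector of $Y$. If $I$ is the set of pivots, restriction to $I$ is an isomorphism from $Y$ to $\mathbb R^I$. The *echelon basis* $(u^i)_{i\in I}$ is the preimage of the standard basis. It depends only on $Y$ and $I$, and $i$ comes last in the support of $u^i$. Any other order in which each $i$ comes last in the support of $u^i$ has the same pivots.

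We draw an *arc* $a\to i$ when $a\ne i$ and $u^i_a\ne0$. An arc is *tight* for $v\in\mathbb R^J$ if $v_a=v_i$. Describing orders of magnitude through such arcs is familiar from tropical linear spaces; see [1] and [13]. We shall encode sets of arcs by their degrees, as Postnikov [12] does for spanning trees.

**LEMMA 2.4** *Let $v$ and $v'$ be nondecreasing along every arc of a directed graph. Let $H$ and $H'$ be sets of arcs that are tight for $v$ and $v'$, respectively. If $H$ and $H'$ have the same indegrees and the same outdegrees, then $H'$ is tight for $v$ and $H$ is tight for $v'$.*

Proof: The sum of $v_i-v_a$ over a set of arcs $a\to i$ depends only on the degrees. It vanishes for $H$, hence for $H'$, and its terms are nonnegative. The other assertion is symmetric. ■

## 3 Perfectness and weak properness

**THEOREM 3.1** *The perfect solutions to $LCP(q,M)$ form a union of at most $2^n$ convex polyhedra.*

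Proof: Call an index set $S$ admissible if some $z^\circ>0$ has $w(z^\circ)\ge0$ and $w_S(z^\circ)=0$. Let $P_S$ be the polyhedron of solutions $z$ with support in $S$ and $w_S(z)=0$. If $S$ is admissible, the vectors $(1-\epsilon)z+\epsilon z^\circ$ show that every $z\in P_S$ is perfect. Conversely, a perfect solution lies in $P_L$, and its support $L$ is admissible. ■

Weak properness involves the ranking of the solution, but only a small part of that ranking matters.

**THEOREM 3.2** *The weakly proper solutions to $LCP(q,M)$ form a union of at most $2^{12n}$ convex polyhedra.*

Proof: Let $\bar z$ be weakly proper. Lemma 2.1 with $c_j=\epsilon^j$ turns its sequence into a polynomial curve $z(\epsilon)$ satisfying (2.1). Put

$$Z=\{i:w_i(z(\epsilon))\equiv0\},\qquad G=\{i\notin Z:\bar w_i=0\}.$$

Let $J$ be the disjoint union of $N$ and a copy of $G$. On the space $\{x:(Mx)_Z=0\}$ define $\phi(x)=(x_N,(Mx)_G)\in\mathbb R^J$, and let $Y$ be the image of $\phi$. The vector $y(\epsilon)=\phi(z(\epsilon)-\bar z)$ is positive for small $\epsilon$. Let $v\in\mathbb R^J$ list its orders of vanishing. For $a,b\in N$ we have $\bar w_a<\bar w_b\Rightarrow v_a<v_b$.

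Order $J$ so that $v$ is nondecreasing, and take the echelon basis $(u^i)_{i\in I}$ of $Y$. Let $K$ be the cone of all $e\in\mathbb R^J$ with $e_a\le e_i$ on every arc, and with equality on the arcs tight for $v$. Let $K_N$ be its projection on $\mathbb R^N$, and put

$$P=\{z\ge0:\ z_N=0,\ w(z)\ge0,\ w_L(z)=0,\ w_N(z)\in K_N\}.$$

There is a nondecreasing function $\psi$ on $\mathbb R$ with $\bar w_a=\psi(v_a)$ for $a\in N$. Since $\psi\circ v\in K$, we have $\bar z\in P$.

We claim that every $z\in P$ is weakly proper. By closedness we may move $z$ slightly towards $\bar z$. Then $z_L>0$, and $w_i(z)>0$ for $i\notin Z\cup G$. Choose $e^\circ\in K$ with $e^\circ_N=w_N(z)$, and let $e=e^\circ+\eta v+c\mathbf 1$ with $\eta>0$ small and $c$ large. Then $e$ is positive, constant along tight arcs and strictly increasing along the other arcs. Also $w_a(z)<w_b(z)\Rightarrow e_a<e_b$ for $a,b\in N$. Define

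$$\tilde y(\epsilon)=\sum_{i\in I}\epsilon^{e_i-v_i}y_i(\epsilon)u^i .$$

In coordinate $a$ of this sum, and of $y=\sum y_iu^i$, the terms belonging to arcs that are not tight are of higher order. Thus

$$\tilde y_a(\epsilon)=\epsilon^{e_a-v_a}y_a(\epsilon)(1+o(1)).$$

A linear right inverse of $\phi$ lifts $\tilde y(\epsilon)$ to a vector $x(\epsilon)\to0$. The vectors $z+x(\epsilon)$ satisfy (2.1), and their coordinates $a\in N$ have order $\epsilon^{e_a}$. This proves the claim.

There are at most $4^n$ choices for $(L,Z,G)$ and $4^n$ for $I$, and these determine the arcs. By Lemma 2.4, the tight arcs are then determined by the degrees of a spanning forest of the graph they form. The indegrees and the outdegrees of this forest can each be chosen in at most $\binom{4n}{2n}\le16^n$ ways. So at most $2^{12n}$ polyhedra $P$ occur. ■

**EXAMPLE 3.1** *Let $M=-I$ and $q=\mathbf 1$. The solutions are the points of $\{0,1\}^n$. Replacing the zero coordinates of a solution by $\alpha<1$ gives an $\alpha$-proper vector. Hence each of the three refinements can consist of $2^n$ isolated points.*

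## 4 Properness

In (2.2) the small coordinates must follow a ranking which they themselves help to determine. This circularity defeats the argument of Section 3. Nor can we get a good bound by counting components of the set of $\alpha$-proper vectors.

**EXAMPLE 4.1** *Let $M=\mathbf 1\mathbf 1^\top-I$, $q=\mathbf 1$ and $\alpha<1$. A vector $z>0$ is $\alpha$-proper if and only if $z\le\alpha\mathbf 1$ and any two coordinates are equal or differ by a factor of at least $1/\alpha$. These vectors form at least $n!$ components, although $0$ is the only solution.*

**THEOREM 4.1** *For every $LCP(q,M)$ of order $n\ge2$, the set of proper solutions has at most $(10\log_2n+20)^{3n}$ connected components.*

We shall find a small family of affine subspaces of dimension at most $n/\log_2n$ such that every component meets one of them. The subspaces are defined by equalities between slacks. These equalities are found by a procedure that runs for $T=\lceil\log_2n\rceil$ rounds.

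A *representation* of a proper solution $\bar z$ is a curve $z(\epsilon)$ as in Lemma 2.2, together with a total order on $N$ along which $v$ is nondecreasing. Given a representation, let $Z=\{i:w_i(z(\epsilon))\equiv0\}$, so that $L\subseteq Z$. Tightness refers to $v$.

The procedure maintains a partition of $N$ into *blocks*, a union of blocks $Q_t$, and a subspace $V_t\subseteq\mathbb R^n$. At the start the blocks are singletons, $Q_0=N$ and $V_0=\{x:(Mx)_Z=0\}$. Round $t$, for $t=0,\dots,T-1$, is as follows.

1. Let $U_t=\{x\in V_t:(Mx)_{Q_t}=0\}$, and let $F_t$ be the set of pivots of its projection on $\mathbb R^{Q_t}$.
2. Let $X_t=\{x\in V_t:x_{F_t}=0\}$, and let $G_t$ be the set of pivots of its projection on $\mathbb R^{Q_t}$.
3. Choose $u^{t,i}\in U_t$ for $i\in F_t$, and $u^{t,i}\in X_t$ for $i\in G_t$, projecting onto the two echelon bases. The arcs of these two bases are the *arcs of round $t$*. Merge the blocks joined by tight arcs.
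4. Let $R_t$ be the union of the resulting blocks in $Q_t$ that do not meet $G_t$. Put $Q_{t+1}=Q_t\setminus R_t$ and
$$V_{t+1}=\{x\in V_t:\ Mx\text{ is constant on each block},\ x_{F_t\cap R_t}=0\}.$$

Note that $v$ is constant on each block. By (2.3), so are $w(z(\epsilon))$ and $\bar w$. The pivots of the projection of $V_t$ on $\mathbb R^{Q_t}$ form the disjoint union $F_t\cup G_t$. For $x\in V_t$ and $a\in Q_t$ we have

$$x_a=\sum_{i\in F_t}x_iu^{t,i}_a+\sum_{j\in G_t}\Big(x_j-\sum_{i\in F_t}x_iu^{t,i}_j\Big)u^{t,j}_a.\tag{4.1}$$

Let $E_t=\{x\in V_t:x_N=0\}$, and let $k_t$ be the rank of the map $x\mapsto(Mx)_{Q_t}$ on $E_t$.

**LEMMA 4.1** *$k_T\le n/T$.*

Proof: Let $b_t$ be the number of blocks in $Q_t$ after $t$ rounds. On $V_t$, the map $x\mapsto(Mx)_{Q_t}$ has kernel $U_t$ and rank at most $b_t$. Hence $U_t+E_t$ has codimension at most $b_t-k_t$ in $V_t$. Its projection on $\mathbb R^{Q_t}$ equals that of $U_t$, so $|G_t|\le b_t-k_t$.

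Every block in $Q_{t+1}$ meets $G_t$. Therefore $b_{t+1}\le b_t-k_t\le b_t-k_T$. Since $b_0\le n$, the result follows. ■

**LEMMA 4.2** *For given $L$ and $Z$, the procedure has at most $\big(18(T+1)^3\big)^n$ possible final partitions.*

Proof: We first show that, for $t<T-1$,

$$F_t\setminus R_t\subseteq F_{t+1},\qquad F_{t+1}\cup G_{t+1}\subseteq F_t\cup G_t.$$

The first inclusion holds because $u^{t,i}\in U_{t+1}$ for $i\in F_t\setminus R_t$. For the second, let $x\in V_{t+1}$ be nonzero on $Q_{t+1}$. The last index of its support in $Q_t$ lies in $F_t\cup G_t$. It is not in $R_t$, since $x$ vanishes on $F_t\cap R_t$ and $G_t\cap R_t=\emptyset$. So it is also the last index of the support in $Q_{t+1}$.

Thus an index belongs to $G_t$ during an initial run of rounds. Afterwards, for as long as it stays in $Q_t$, it is either always or never in $F_t$. For each index, record the length of the run and which alternative holds. There are at most $(2(T+1))^n$ such records, and a record together with $Q_t$ determines $F_t$ and $G_t$.

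In each round choose a minimal set of tight arcs that brings about the mergers. Fewer than $n$ arcs are chosen in all. For each round and each index, record the indegree and the outdegree in the chosen set. Each of the two arrays has at most $nT$ entries and sum at most $n$. So each has at most $\binom{nT+n}{n}\le(3(T+1))^n$ possible values.

Suppose two representations have the same $L$, $Z$ and records. If their blocks, $Q_t$ and $V_t$ agree at the start of round $t$, then they have the same $F_t$ and $G_t$, and hence the same arcs. By Lemma 2.4, the arcs chosen for either are tight for the other. So they make the same mergers and agree at the end of the round. By induction their final partitions coincide. ■

Fix a component $\mathcal C$ of the set of proper solutions. Let $m_t$ denote the number of tight arcs of round $t$. Among all representations of points of $\mathcal C$, call one *extremal* if

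$$(-|L|,\ |Z|,\ m_0,\ \dots,\ m_{T-1})$$

is lexicographically maximal.

**LEMMA 4.3** *For an extremal representation, $\dim E_T=k_T$.*

Proof: Suppose that $0\ne\delta\in E_T$ and $(M\delta)_{Q_T}=0$. The vector $\delta$ is supported in $L$. After multiplying it by a nonzero scalar, we may assume that $\bar z+\delta$ is nonnegative and has smaller support than $\bar z$. Fix $0<\Lambda<1$. We show that $\bar z+\lambda\delta$ is proper for $0\le\lambda\le\Lambda$. Letting $\Lambda\to1$ then gives $\bar z+\delta\in\mathcal C$, contrary to the minimality of $|L|$.

*Step 1: decomposing the curve.* For $a\in N$ write $z_a(\epsilon)=\kappa_a\epsilon^{v_a}(1+O(\epsilon))$, where $\kappa_a>0$. Define

$$d^0=z(\epsilon)-\bar z,\qquad d^{t+1}=d^t-\sum_{i\in F_t\cap R_t}d^t_i\,u^{t,i}.$$

All these vectors are $O(\epsilon)$. We claim that $d^t\in V_t$ and that

$$(Md^t)_a=(Md^0)_a,\qquad d^t_a=\kappa_a\epsilon^{v_a}(1+O(\epsilon))\qquad(a\in Q_t).\tag{4.2}$$

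This is clear for $t=0$. The vector subtracted from $d^t$ lies in $U_t$, so $Md^{t+1}$ agrees on $Q_t$ with $Md^0$, which is constant on blocks. Also $d^{t+1}$ vanishes on $F_t\cap R_t$. Hence $d^{t+1}\in V_{t+1}$. Finally, an arc of round $t$ from $a\in Q_{t+1}$ to $i\in R_t$ is not tight, so $v_i\ge v_a+1$. This completes the induction.

*Step 2: changing the exponents.* Let $0\le\lambda\le\Lambda$. Let $e\in\mathbb R^N$ be constant on each final block and equal to $v$ on $Q_T$. Define

$$x^T=d^T,\qquad x^t=x^{t+1}+\sum_{i\in F_t\cap R_t}\epsilon^{e_i-v_i}d^t_i\,u^{t,i},$$

$$\tilde z=\bar z+\lambda\delta+x^0,\qquad\tilde w=w(\tilde z).$$

For $(\lambda,e)=(0,v)$ we recover $\tilde z=z(\epsilon)$. In general $x^t\in V_t$, and $Mx^0=Mx^{t+1}$ on $Q_t$. Consequently:

- (a) $\tilde w_Z=0$, and $\tilde w$ is constant on each final block;
- (b) for fixed $\epsilon$ and $t<T$, the restriction of $\tilde w$ to $Q_t$ depends only on $\lambda$ and $e_{Q_{t+1}}$;
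- (c) $\tilde w=w(z(\epsilon))$ on $Q_T$.

Put $\gamma_t=(n+1)^{t-T}$, and fix an integer $D\ge2$ larger than every $v_a$. For small fixed $\epsilon$, let $\Omega$ be the set of the pairs $(\lambda,e)$ above such that, for all $t\le T$ and $a,b\in Q_t$,

$$\gamma_t\le e_a\le D-\gamma_t,\qquad\tilde w_a<\tilde w_b\ \Rightarrow\ e_b\ge e_a+\gamma_t.\tag{4.3}$$

The set $\Omega$ is compact and contains $(0,v)$. We claim that every $\lambda\in[0,\Lambda]$ occurs in $\Omega$, and that $\Omega\cap\{\lambda\le\mu\}$ is connected for every $\mu\in[0,\Lambda]$.

Let $\Omega_t$ consist of the pairs $(\lambda,e_{Q_t})$ with $\lambda\le\mu$ that satisfy (4.3) for the indices $t,\dots,T$. By (b) and (c), this is a well-defined compact set, and $\Omega_T$ is an interval. Over a point of $\Omega_{t+1}$, the values of $\tilde w$ on $Q_t$ are fixed. The conditions on $e_{R_t}$ are then linear, so the fibre of $\Omega_t\to\Omega_{t+1}$ is convex.

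The fibre is also nonempty. For $b\in R_t$ take

$$e_b=\max\big(\{0\}\cup\{e_a:a\in Q_{t+1},\ \tilde w_a<\tilde w_b\}\big)+\gamma_t\,\big|\{a\in R_t:\tilde w_a\le\tilde w_b\}\big|.$$

This is constant on blocks by (a). It satisfies (4.3) because the last term lies between $\gamma_t$ and $n\gamma_t=\gamma_{t+1}-\gamma_t$. A compact set that maps continuously onto a connected set, with connected fibres, is connected. The claim follows by downward induction on $t$.

*Step 3: regular points.* Call a point of $\Omega$ *regular* if $\tilde w_a>0$ for all $a\notin Z$, and $\tilde w_a<\tilde w_i$ for every arc $a\to i$, of any round, that is not tight. The regular points form a relatively open set containing $(0,v)$. On its closure we have $\tilde w\ge0$, and every arc that is not tight satisfies

$$\tilde w_a\le\tilde w_i,\qquad e_i\ge e_a+\gamma_0.\tag{4.4}$$

We show by downward induction that, uniformly on this closure,

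$$x^t_a=\kappa_a\epsilon^{e_a}\big(1+O(\epsilon^{\gamma_0})\big)\qquad(a\in Q_t).\tag{4.5}$$

For $t=T$ this follows from (4.2). Let $t<T$. If $a\in Q_{t+1}$, the terms added to $x^{t+1}_a$ belong to arcs that are not tight, so they are $O(\epsilon^{e_a+\gamma_0})$. If $a\in F_t\cap R_t$, then $x^t_a=\epsilon^{e_a-v_a}d^t_a$. So (4.5) holds in both cases, and in particular on $F_t\cup G_t$.

Now let $a$ be any other index of $R_t$, lying in the block $B$, and apply (4.1) to $x^t$. Recall that $B$ does not meet $G_t$. Apart from the terms $x^t_iu^{t,i}_a$ with $i\in F_t\cap B$, every nonzero term belongs to a path of one or two arcs from $a$ whose first arc is not tight. Hence

$$x^t_a=\epsilon^{e_a}\sum_{i\in F_t\cap B}\kappa_iu^{t,i}_a+O(\epsilon^{e_a+\gamma_0}).$$

The same computation for $d^t$, compared with (4.2), shows that the sum equals $\kappa_a$. This proves (4.5).

Moreover $x^0=O(\epsilon^{\gamma_0})$ and $(\bar z+\lambda\delta)_L\ge(1-\Lambda)\bar z_L>0$. Together with (4.3) and (4.5) for $t=0$, this shows the following for small $\epsilon$. On the closure of the regular set, $\tilde z$ satisfies (2.1) and (2.2) with $\beta=O(\epsilon^{\gamma_0})$, and it lies within $O(\epsilon^{\gamma_0})$ of $\bar z+\lambda\delta$.

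*Step 4: all points are regular.* Suppose that $\Omega$ has an irregular point for a sequence of values $\epsilon\to0$. Let $\lambda_\epsilon$ be the least $\lambda$ at an irregular point. The connected set $\Omega\cap\{\lambda\le\lambda_\epsilon\}$ contains points of both kinds. It therefore contains an irregular point $p_\epsilon$ in the closure of the regular set, and $\lambda=\lambda_\epsilon$ at $p_\epsilon$. Pass to a subsequence on which $\lambda_\epsilon\to\lambda^*$ and the ranking of $\tilde z$ at $p_\epsilon$ is constant.

For each $\lambda<\lambda^*$ there are eventually regular points with that value of $\lambda$, so $\bar z+\lambda\delta$ is proper by Step 3. The points $p_\epsilon$ show that $z'=\bar z+\lambda^*\delta$ is proper too. Thus $z'\in\mathcal C$, and its support is $L$.

Apply Lemma 2.2 to the vectors $\tilde z$ at $p_\epsilon$. We obtain a curve for $z'$ with their ranking; let $v'$ be its orders of vanishing. Order $N$ by $v'$, breaking ties by the old order. This is a representation of $z'$. Its set of vanishing slacks contains $Z$, and so equals $Z$ by extremality. Since $p_\epsilon$ is irregular, some old arc that is not tight for $v$ must then be tight for $v'$. Let $t$ be the first round with such an arc.

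By (a), arcs tight for $v$ are tight for $v'$. By (a) and (4.4), $a$ still precedes $i$ in the new order for every old arc $a\to i$. So, by induction on the rounds, the new representation has the same pivots and arcs in rounds $0,\dots,t$, and the same tight arcs before round $t$. In round $t$ it has more tight arcs. This contradicts extremality.

Hence all points of $\Omega$ are regular for small $\epsilon$. By Steps 2 and 3, $\bar z+\lambda\delta$ is proper for $0\le\lambda\le\Lambda$, as required. ■

Proof of Theorem 4.1: Choose an extremal representation in each component. Its solution $\bar z$ lies in the affine subspace

$$\{z:\ z_N=0,\ w_Z(z)=0,\ w(z)\text{ is constant on each final block}\}.$$

The direction space of this subspace is $E_T$. By Lemmas 4.1 and 4.3, its dimension is at most $n/T$. By Lemma 2.3, it meets at most $n^{4n/T}\le16^n$ components.

There are $3^n$ pairs $L\subseteq Z$. By Lemma 4.2, the number of components is therefore at most

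$$\big(3\cdot16\cdot18\,(T+1)^3\big)^n\le\big(10(T+1)\big)^{3n}\le(10\log_2n+20)^{3n}.\qquad■$$

## 5 The bimatrix and polymatrix cases

In this section the players minimize costs. A completely mixed profile is $\alpha$-proper if, whenever one pure strategy of a player costs more than another, its probability is at most $\alpha$ times that of the other. Proper equilibria are the limits of such profiles as $\alpha\to0$.

Consider a bimatrix game with $n_1\times n_2$ cost matrices $A$ and $B$, which we may take to be positive. Let $n=n_1+n_2$. Following Lemke and Howson [7], put

$$M=\begin{bmatrix}0&A\\B^\top&0\end{bmatrix},\qquad q=-\mathbf 1.$$

Normalizing the two parts of a solution $z=(x,y)$ gives a Nash equilibrium, and this map is continuous. The first assertion below is the counterpart, for this problem, of the result of Milgrom and Mollner [8] that proper and extended proper equilibria coincide in two-player games.

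**THEOREM 5.1** *Normalization maps the proper solutions to this $LCP(q,M)$ onto the proper equilibria of the game. Hence the proper equilibria form at most $(10\log_2n+20)^{3n}$ connected components.*

Proof: An $\alpha$-proper vector normalizes to an $\alpha$-proper profile, so proper solutions give proper equilibria.

Conversely, take $\alpha_h$-proper profiles converging to a given proper equilibrium. Rescale them to $z^h=(x^h,y^h)$ so that $Ay^h$ and $B^\top x^h$ each have least entry $1$. Then $z^h$ tends to a solution $\bar z$ that normalizes to the equilibrium. For large $h$, (2.1) holds, and (2.2) holds whenever $a$ and $b$ belong to the same player.

Apply Lemma 2.1 to $x^h$ and to $y^h$ separately. This gives two lists of parameters, of total length at most $n$; write $c$ for the pair of lists and $z(c)$ for the corresponding vector. Let $C$ be the polytope in which every parameter is at least $\epsilon^n$ and at most $\epsilon$ times its predecessor in its list. The predecessor of a first parameter is $1$.

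Each player's slacks depend only on the other player's list. So for small $\epsilon$ and all $c\in C$, the vector $z(c)$ satisfies (2.1), and each player's slacks are ranked as along the subsequence. For $a\in N$, let $c(a)$ be the first parameter occurring in $z_a(c)$. Then $z_a(c)/c(a)$ lies between two positive constants. If $a$ and $b$ belong to the same player and $w_a<w_b$, then $c(a)$ precedes $c(b)$ in their list.

Define

$$\Gamma(c)=\{\hat c\in C:\ w_a(z(c))<w_b(z(c))\Rightarrow\hat c(b)\le\epsilon\,\hat c(a)\ \text{ for all }a,b\in N\}.$$

This correspondence has convex values and a closed graph. To see that $\Gamma(c)\neq\emptyset$, label the parameter $c(a)$ with $w_a(z(c))$. Give every other parameter the label of its predecessor, or $0$ if it is first in its list. The labels are well defined and nondecreasing along each list. Merge the two lists, keeping the order of each, so that the labels are nondecreasing. Assigning the values $\epsilon,\epsilon^2,\dots$ in this order gives a point of $\Gamma(c)$.

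By Kakutani's theorem there is a $c\in\Gamma(c)$. Then $z(c)$ satisfies (2.2) with $\beta=O(\epsilon)$, and it tends to $\bar z$ as $\epsilon\to0$. So $\bar z$ is proper. The bound follows from Theorem 4.1, since a continuous image has no more components than its domain. ■

In a polymatrix game, the cost of each pure strategy is an affine function of the opponents' mixed strategies. Its Nash equilibria are also described by a linear complementarity problem; see [4] and [9]. Its proper equilibria can nevertheless be far more numerous than Theorem 4.1 would allow.

**THEOREM 5.2** *For every $k\ge1$ there is a three-player polymatrix game, with $5k+2$, $2k+1$ and $2k+1$ pure strategies, whose Nash equilibria form a simplex and which has exactly $k!+1$ proper equilibria.*

Proof: Let $\theta_j=2j/(k(k+1))$ for $1\le j\le k$, so that $\sum\theta_j=1$. Players 2 and 3 each have the pure strategies $0,1,\dots,2k$, and their mixed strategies are $y$ and $y'$. Put

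$$\Delta=\sum_{a=1}^k\big(y_a+y'_a-y_{k+a}-y'_{k+a}\big).$$

Player 1 has $k$ strategies of cost $0$, played with probabilities $x_1,\dots,x_k$. He also has $4k+2$ *tests*, with costs $\pm(y_a-y'_a)$ for $1\le a\le2k$, and $\pm2\Delta$. The costs of the other players are as follows, where $1\le a\le k$.

| Strategy | Player 2 | Player 3 |
|---|---|---|
| $0$ | $0$ | $0$ |
| $a$ | $2+x_a$ | $2+x_a-y_a$ |
| $k+a$ | $2+\theta_ay'_0$ | $2+\theta_ay_0-y_{k+a}$ |

Strategy $0$ is strictly dominant for Players 2 and 3. When both use it, Player 1 is indifferent. So the Nash equilibria form a copy of Player 1's simplex.

Consider a convergent sequence of $\alpha$-proper profiles with $\alpha\to0$. After passing to a subsequence, one of the following two cases holds throughout.

Suppose first that some test has nonzero cost. Then some test has negative cost, so $x_1,\dots,x_k\to0$. Eventually each of the strategies $1,\dots,k$ is cheaper than each of $k+1,\dots,2k$, for both Players 2 and 3. With $s=\sum_{a=1}^k(y_a+y'_a)$ we obtain $\Delta\ge(1-\alpha)s$, and $|y_a-y'_a|\le s$ for $1\le a\le2k$. For $\alpha<1/2$ the test with cost $-2\Delta$ is thus the unique best reply. In the limit Player 1 uses it with probability one.

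Suppose next that all tests have cost zero. Then $y=y'$ and

$$y_1+\dots+y_k=y_{k+1}+\dots+y_{2k}.\tag{5.1}$$

Player 3's cost for a strategy $a\ge1$ is now Player 2's cost minus $y_a$. If $a,b\ge1$ and $y_a<y_b$, at least one of the two players is not indifferent between $a$ and $b$. Hence $y_a\le\alpha y_b$.

Cancel equal terms from the two sides of (5.1). If any terms remain, the largest occurs on one side only, and every term on the other side is at most $\alpha$ times as large. This is impossible for $\alpha<1/k$. So there is a permutation $\pi$ with $y_a=y_{k+\pi(a)}$ for $1\le a\le k$. Player 2 must be indifferent between these two strategies, which gives $x_a=\theta_{\pi(a)}y_0$. In the limit, $(x_1,\dots,x_k)$ is a permutation of $(\theta_1,\dots,\theta_k)$ and the tests have probability zero.

It remains to show that all $k!+1$ candidates are proper. Given $\pi$, take $y'=y$ and

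$$y_a=\epsilon^{\pi(a)},\qquad y_{k+a}=\epsilon^a,\qquad x_a=\theta_{\pi(a)}y_0\qquad(1\le a\le k),$$

where $y_0$ is the remaining probability. Divide the probability $1-y_0$ equally among the tests. All of Player 1's costs vanish. For each of the other players, the two strategies of probability $\epsilon^j$ have equal cost, and for small $\epsilon$ this cost increases strictly with $j$. The profile is $2\epsilon$-proper.

For the last candidate take $y'=y$, with $y_a=\epsilon$ and $y_{k+a}=\epsilon^{a+1}$ for $1\le a\le k$. Then $\Delta>0$. Let Player 1 put probability $\epsilon$ on each strategy of cost zero, $\epsilon^2$ on the test with cost $2\Delta$, and the rest on the test with cost $-2\Delta$. This profile too is $2\epsilon$-proper for small $\epsilon$. ■

**COROLLARY 5.1** *Suppose a continuous map takes the proper solutions to a linear complementarity problem of order $n\ge2$ onto the proper equilibria of the game in Theorem 5.2. Then $n=\Omega(k\log k/\log\log k)$.*

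Proof: Theorem 4.1 gives $(10\log_2n+20)^{3n}>k!$. Take logarithms. ■

**REMARK 5.1** *Mohan and Talman [10, Remark 5.1] note that their existence theorem for bimatrix games extends to polymatrix games, so that some proper solution yields a proper equilibrium. By Corollary 5.1, no formulation whose order is linear in the number of pure strategies can always yield all proper equilibria as continuous images of its proper solutions. For the games of Theorem 5.2, the fraction it yields tends to zero as $k$ grows.*
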